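# Minimax Rates for the Low-Rank plus Sparse Additive Tensor Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive tensor autoregressive model has one low-rank plus sparse transition matrix for each mode of a tensor time series. The existing error bound for this model counts $T$ observations per mode and grows with the spectral density of the process. We determine the minimax rate, in which mode $k$ has $TD/d_k$ effective observations, where $D=d_1\cdots d_K$. We assume Gaussian errors with a nonsingular covariance, and ranks at most $d_k/4$. The rate is attained by a new estimator that uses linear algebra and one convex program per mode, and its error bound contains no measure of temporal dependence. Up to logarithms, the estimator requires $T\gtrsim 1+\Gamma\max_k d_k^2/D$, where $\Gamma$ bounds the covariance of the observations relative to the noise. This allows unit roots for large three-way tensors with comparable dimensions. For large tensors with four or more comparable dimensions, arbitrary transition matrices are allowed, including explosive ones. Under the covariance bound and a polylogarithmically stronger condition on $T$, the same rate holds when the errors are linear in independent variables with stretched-exponential tails. A sparse component with $d_k/2$ or more entries is estimated up to a multiple of the identity. This ambiguity is unavoidable once two modes may be that dense.

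## 1 Introduction

Regularization makes it possible to fit autoregressions whose dimension is large relative to the length of the series. For vectors, error bounds are available under sparsity [3] and under low-rank plus sparse structure [2, 11]. For matrices and tensors, much of the literature uses multiplicative models [6, 13]. Zhang [20] studied an additive matrix model, in which each mode contributes a separate term. Ghosh, Roy and Chakraborty [10] gave its transition matrices a low-rank plus sparse form, and Ghosh, Chakraborty and Roy [9] extended this to three-way tensors.

Let the transition matrix of mode $k$ be $L_k+S_k\in\mathbb R^{d_k\times d_k}$. Here $L_k$ has rank $R_k$ and entries bounded by $\alpha_k/d_k$, and $S_k$ has $s_k$ nonzero entries. Theorem 3.1 of [9] states that, for a stationary Gaussian series, penalized least squares has squared error of order

$$\sum_{k=1}^3\Big\{Q_k^2\,\frac{R_kd_k+s_k\log d_k}{T}+\gamma^2\,\frac{s_k\alpha_k^2}{d_k^2}\Big\},\tag{1}$$

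where $Q_k$ is a sum of suprema of spectral densities and $\gamma$ is a curvature constant. We know of no sharper bound for this model. It leaves the following problems.

(a) Each tensor has $D/d_k$ fibres along mode $k$, where $D=\prod_kd_k$, but (1) does not use this replication. Xu, Sarkar, Khare and Michailidis [18] recently obtained a gain from replication in the stable bilinear matrix model, with rates that still involve a spectral constant.

(b) The constants $Q_k$ diverge as the process approaches a unit root. Unstructured linear systems can be learned without mixing [15], which suggests that these constants can be avoided.

(c) For tails of order $\exp(-x^a)$, Theorem 3.2 of [9] replaces $R_kd_k$ by $R_kd_k^{2/a}$, a polynomial loss.

(d) Multiples of the identity can be moved between modes. With $L_k=0$, both choices $(S_1,S_2,S_3)=\pm(I,-I,0)$ produce the same white noise. Under one of them, any estimator has squared error at least $d_1+d_2$ with probability at least $1/2$. So (1) cannot hold without a further restriction.

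In this paper we address all four problems, under the assumptions and sample-size conditions of Section 3. Theorem 3.1 replaces $Q_k^2/T$ in (1) by $\kappa d_k/(TD)$, where $\kappa$ bounds the condition number of the error covariance. For a $d\times d\times d$ tensor this divides the stochastic terms by $d^2$, and it permits unit roots when $d$ is large. Theorem 3.2 gives the same rate for errors generated by independent variables with tails $\exp(-x^a)$. Theorem 3.3 shows that the rate is optimal in every parameter, including $\kappa$, and locates the sparsity at which (d) prevents estimation.

Our estimator differs from that of [9]. Its first stage builds on the $W$-decorrelation of Deshpande, Mackey, Syrgkanis and Taddy [7] (see also [12]) and solves a weighted estimating equation, as in [19]. The fixed ridge level used in [7] for general designs inflates the variance by a logarithm. We avoid this loss by making the ridge level proportional to the norm of the current bias operator. We then show that the most recent error alone contracts that operator. The second stage adapts the two-step method of Agarwal, Negahban and Wainwright [1] to an unknown multiple of the identity. The use of Stahl's theorem for Gaussian comparison is due to Tropp [17].

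Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Additive Tensor Autoregressive Model

Fix $K\ge2$ and dimensions $d_1,\dots,d_K\ge4$. Put $d=\max_kd_k$, $D=\prod_kd_k$ and $m_k=D/d_k$. We observe $\mathcal Y_0,\dots,\mathcal Y_T$, where

$$\mathcal Y_t=\sum_{k=1}^K\mathcal Y_{t-1}\times_kB_k+\mathcal E_t,\qquad B_k=L_k+S_k .$$

The models of [9] and [10] are the cases $K=3$ and $K=2$. Let $\iota_k(B)=I\otimes\cdots\otimes B\otimes\cdots\otimes I$, with $B$ in position $k$. After vectorization,

$$y_t=Ay_{t-1}+\varepsilon_t,\qquad A=\sum_k\iota_k(B_k).$$

Let $\mathbb V$ be the space of all such Kronecker sums, with the Frobenius inner product. Its dimension $p=1+\sum_k(d_k^2-1)$ lies between $d^2$ and $Kd^2$. Every $U\in\mathbb V$ has a unique orthogonal decomposition, with traceless $U_{[k]}$,

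$$U=\tau(U)I+\sum_k\iota_k(U_{[k]}),\qquad \|U\|_F^2=D\,\tau(U)^2+\sum_km_k\|U_{[k]}\|_F^2 .\tag{2}$$

For an $n\times n$ matrix $M$, write $M^\circ=M-(\operatorname{tr}M/n)I$. Then $A_{[k]}=B_k^\circ$ and $\tau(A)=\sum_k\operatorname{tr}B_k/d_k$.

### 2.1 Estimation of the parameters

Define $\mathcal X_t:\mathbb V\to\mathbb R^D$ by $\mathcal X_tU=Uy_{t-1}$, and let $\mathcal X_t^*$ be its adjoint. We write $\|\cdot\|_{sp}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, nuclear and entrywise maximum norms. Entrywise soft thresholding at level $u$ is denoted by $\operatorname{soft}(\cdot,u)$.

**Algorithm 1.** The inputs are the data, positive numbers $\lambda,\lambda_{S_k},\lambda_{L_k}$, and the bounds $\alpha_k$.

*Step 1.* Let $\Pi_0$ be the identity on $\mathbb V$. For $t=1,\dots,T$, set
$$\lambda_t=\lambda\|\Pi_{t-1}\|_{sp},\qquad \Pi_t=\Pi_{t-1}(I+\mathcal X_t^*\mathcal X_t/\lambda_t)^{-1},\qquad W_t=\Pi_t\mathcal X_t^*/\lambda_t .$$

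*Step 2.* Set $\tilde A=(I-\Pi_T)^{-1}\sum_tW_ty_t$ if $\|\Pi_T\|_{sp}<1$, and $\tilde A=0$ otherwise. Put $\tilde B_k=\tilde A_{[k]}$.

*Step 3.* Let $\hat c_k$ be a median of the diagonal entries of $\tilde B_k$. Set $\hat S_k=\operatorname{soft}(\tilde B_k-\hat c_kI,\lambda_{S_k})$.

*Step 4.* Let $\check L_k$ minimize $\frac12\|(\tilde B_k-\hat S_k-L)^\circ\|_F^2+\lambda_{L_k}\|L\|_*$ over $L$. Let $\hat L_k$ be its projection onto $\{L:\|L\|_F\le\alpha_k\}$.

## 3 Theoretical Results

As in [9], the estimation error is
$$e^2=\sum_k\big(\|\hat L_k-L_k\|_F^2+\|\hat S_k-S_k\|_F^2\big).$$
We first state the assumptions and a deterministic bound for Steps 3 and 4. We then treat Gaussian errors, heavier tails and lower bounds.

**Additional notation.** The positive constants $c,C,C_0$ depend only on $K$ unless stated otherwise. The values of $c$ and $C$ may change from line to line.

**Assumption on the errors.** The covariance need not be a Kronecker sum, as it is in [9], but it must be nonsingular.

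**Assumption 3.1.** The errors $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d., centered and independent of $y_0$. Their covariance satisfies $\sigma^2I\preceq\Sigma\preceq\kappa\sigma^2I$ with $\sigma>0$.

**Assumption on the components.** We use the spikiness condition of [1, 9].

**Assumption 3.2.** For each $k$, $\operatorname{rank}L_k\le R_k$, $\|L_k\|_\infty\le\alpha_k/d_k$, and $S_k$ has at most $s_k$ nonzero entries. Here $1\le R_k\le d_k/4$ and $1\le s_k\le d_k^2$.

**Assumption on the dynamics.** We need either a covariance bound or a condition on the shape of the tensor.

**Assumption 3.3.** One of the following holds.

(i) $\operatorname{Cov}(y_t)\preceq\Gamma\sigma^2I$ for $0\le t\le T$. Moreover, either $y_0=0$, or $A$ has spectral radius below one and $y_0=\sum_{j\ge0}A^j\varepsilon_{-j}$ is the stationary initial value.

(ii) $2p\sum_kd_k\le D$. In this case $A$ and $y_0$ are arbitrary, and we put $\Gamma=\kappa$.

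**Lemma 3.1.** *Let Assumption 3.2 hold. Suppose $\tilde B_k=B_k^\circ+Z+F$ with $Z,F$ traceless, and that for some $u,f\ge0$,*
$$\|Z\|_{sp}\le\lambda_{L_k},\qquad\|\operatorname{soft}(Z,u)\|_F+\|F\|_F\le f,\qquad\lambda_{S_k}\ge2u+2\alpha_k/d_k .$$
*If $2s_k<d_k$, suppose also that $\max_i|Z_{ii}+F_{ii}|\le u$. Then there is a scalar $\beta_k$, equal to zero when $2s_k<d_k$, such that*
$$\|\hat S_k-S_k-\beta_kI\|_F\le4\lambda_{S_k}\sqrt{s_k}+f,$$
$$\|\hat L_k-L_k\|_F\le\min\big\{2\alpha_k,\ C(\lambda_{L_k}\sqrt{R_k}+\lambda_{S_k}\sqrt{s_k}+f)\big\}.$$

Now fix $\delta\in[e^{-d},1/2]$ and any $\bar s_k\in[1,s_k]$. Define
$$\nu_k^2=\frac{\kappa}{Tm_k}=\frac{\kappa d_k}{TD},\qquad\Lambda_k=\log\frac{ed_k^2}{\bar s_k\delta}.$$
For a sufficiently large $C_0$, take
$$\lambda=\frac{\sigma^2T}{64},\qquad\lambda_{L_k}=C_0\nu_k\sqrt{d_k+\log(1/\delta)},\qquad\lambda_{S_k}=C_0\nu_k\sqrt{\Lambda_k}+\frac{2\alpha_k}{d_k}.\tag{3}$$
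These choices use neither $\Gamma$ nor $R_k$. With $\bar s_k=1$ they do not use $s_k$ either.

**Theorem 3.1.** *Suppose that the errors are Gaussian, Assumptions 3.1–3.3 hold, and*
$$T\ge C\Big(1+\frac{\Gamma d^2}{D}\Big)\log(d/\delta)\,\log\log d.\tag{4}$$
*With probability at least $1-\delta$, Algorithm 1 with the tuning (3) satisfies, for every $k$,*
$$\|\hat L_k-L_k\|_F^2+\|\hat S_k-S_k-\beta_kI\|_F^2\le C\Phi_k,\tag{5}$$
*where*
$$\Phi_k=\min\big\{\alpha_k^2,\ \nu_k^2R_k(d_k+\log(1/\delta))\big\}+\nu_k^2s_k\Lambda_k+\frac{s_k\alpha_k^2}{d_k^2}.$$
*Here $\beta_k$ is a random scalar that equals zero when $2s_k<d_k$. In particular, $e^2\le C\sum_k\Phi_k$ if $2s_k<d_k$ for all $k$.*

To compare with (1), take $\delta=1/\min_kd_k$ and $\bar s_k=1$. When all $2s_k<d_k$, the theorem gives
$$e^2\le C\sum_k\Big\{\kappa\,\frac{R_kd_k+s_k\log d_k}{T\,(D/d_k)}+\frac{s_k\alpha_k^2}{d_k^2}\Big\}.$$
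The dynamics enter only through (4). The following examples have all $d_k=d$, with $\kappa$ and $\delta$ fixed.

- **Stationary series, $K=3$.** If $\Gamma=O(d)$, then $T\gtrsim\log d\log\log d$ suffices. By contrast, (1) is small only when $T\gg Q_k^2R_kd$.
- **Unit roots, $K=3$.** If $y_0=0$ and $\sup_j\|A^j\|_{sp}\le\varphi$, we may take $\Gamma=\varphi^2\kappa T$. Once $d$ exceeds a constant depending on $\varphi,\kappa,\delta$, condition (4) holds for every $T\gtrsim\log d\log\log d$.
- **Arbitrary dynamics, $K\ge4$.** Assumption 3.3(ii) holds when $d^{K-3}\ge2K^2$. Then $T\gtrsim\log d\log\log d$ suffices with no stability condition of any kind.

The identified scalar $\tau(A)$ removes one of the shifts $\beta_k$.

**Corollary 3.1.** *Fix a mode $j$, and add $\hat\gamma I$ to $\hat S_j$, where $\hat\gamma=\tau(\tilde A)-\sum_k\operatorname{tr}(\hat L_k+\hat S_k)/d_k$. Under the conditions of Theorem 3.1, (5) then holds with $\beta_j$ replaced by $-\sum_{k\ne j}\beta_k$ and $\Phi_j$ replaced by $\sum_k(d_j/d_k)\Phi_k$. Thus all shifts vanish if $2s_k<d_k$ for every $k\ne j$.*

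### 3.1 Error bound under sub-exponential tails

**Theorem 3.2.** *Let Assumptions 3.1, 3.2 and 3.3(i) hold, with $\varepsilon_t=\Theta z_t$ for a $D\times D$ matrix $\Theta$. Suppose that the coordinates of $z_t$ are independent and centered, have unit variance, and satisfy $P(|z_{ti}|>x)\le2\exp\{-(x/b)^a\}$ for some $a\in(0,2]$ and $b>0$. If*
$$T\ge C_{K,a,b}\Big(1+\frac{\Gamma d^2}{D}\Big)\log^{2+4/a}(TD/\delta),\tag{6}$$
*then the conclusions of Theorem 3.1 and Corollary 3.1 hold, with the same tuning.*

The tail exponent therefore affects only the required length of the series. The factors $d_k^{2/a}$ and $(\log d_k)^{2/a}$ in the bound of [9] become $d_k$ and $\log d_k$.

### 3.2 Minimax lower bound

Let $\mathcal P$ be the class of stationary Gaussian models that satisfy Assumptions 3.1 and 3.2 with $\sigma=1$, whose $\Sigma$ is a Kronecker sum, and for which $\operatorname{Cov}(y_t)\preceq2\kappa I$. Put
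$$\Psi_k=\min\{\alpha_k^2,\nu_k^2R_kd_k\}+\nu_k^2s_k\log\frac{ed_k^2}{s_k}+\frac{s_k\alpha_k^2}{d_k^2}.$$

**Theorem 3.3.** *The following hold for every estimator.*

*(a) If $Tm_k\ge d_k\log d_k$, then*
$$\sup_{\mathcal P}P\Big(\|\hat L_k-L_k\|_F^2+\min_\beta\|\hat S_k-S_k-\beta I\|_F^2\ge c\Psi_k\Big)\ge0.15 .$$

*(b) If $2s_k\ge d_k$ and $2s_l\ge d_l$ for some $k\ne l$, then for every $T$,*
$$\sup_{\mathcal P}P\big(e^2\ge(d_k+d_l)/16\big)\ge1/2 .$$

With $\delta=0.1$ and $\bar s_k=s_k$ we have $\Phi_k\asymp\Psi_k$. Hence, under (4) with $\Gamma=2\kappa$, the minimax rate of mode $k$ over $\mathcal P$ is $\Psi_k$, with no logarithmic gap. When all $2s_k<d_k$, the minimax rate for $e^2$ is $\sum_k\Psi_k$. Part (b) shows that the sparsity condition in Corollary 3.1 is exact.

## 4 Discussion

We have determined the minimax rate of the low-rank plus sparse additive tensor autoregression when $TD$ exceeds $D+\Gamma d^2$ by a logarithmic factor. The term $s_k\alpha_k^2/d_k^2$ does not vanish as $T$ grows, and Theorem 3.3 shows that it is unavoidable under the spikiness condition. Chai and Fan [5] remove the corresponding term in matrix estimation by assuming incoherent singular vectors instead.

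Several questions remain open. We do not treat $TD\ll d^2$, where a purely sparse transition matrix may still be estimable. Assumption 3.3(ii) cannot hold for $K\le3$, so general explosive dynamics are not covered there. Finally, we do not determine whether penalized least squares attains the same rates.

## References

[1] A. Agarwal, S. Negahban and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.* 40, 2012.

[2] S. Basu, X. Li and G. Michailidis. Low rank and structured modeling of high-dimensional vector autoregressions. *IEEE Trans. Signal Process.* 67, 2019.

[3] S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43, 2015.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] J. Chai and J. Fan. Structured matrix learning under arbitrary entrywise dependence and estimation of Markov transition kernel. arXiv:2401.02520.

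[6] R. Chen, H. Xiao and D. Yang. Autoregressive models for matrix-valued time series. *J. Econometrics* 222, 2021.

[7] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018; arXiv:1712.06695.

[8] A. Eremenko. Herbert Stahl's proof of the BMV conjecture. *Sb. Math.* 206, 2015.

[9] D. Ghosh, N. Chakraborty and S. Roy. Regularized high-dimensional additive tensor autoregressive model. arXiv:2608.26366.

[10] D. Ghosh, S. Roy and N. Chakraborty. High-dimensional regularized additive matrix autoregressive model. arXiv:2506.01403.

[11] S. Halder and G. Michailidis. Optimal sparse estimation of high dimensional heavy-tailed time series. arXiv:2209.08771.

[12] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

[13] Z. Li and H. Xiao. Multi-linear tensor autoregressive models. arXiv:2110.00928.

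[14] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

[15] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*, 2018.

[16] H. Stahl. Proof of the BMV conjecture. *Acta Math.* 211, 2013.

[17] J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365. See also arXiv:2501.16578.

[18] Y. Xu, P. Sarkar, K. Khare and G. Michailidis. High-dimensional matrix autoregressions: a unified framework for structured regularization. arXiv:2612.32171.

[19] M. Ying, K. Khamaru and C.-H. Zhang. Adaptive linear estimating equations. arXiv:2307.07320.

[20] H.-F. Zhang. Additive autoregressive models for matrix valued time series. *J. Time Series Anal.* 45, 2024.

## Appendix A. Proofs of the theoretical results

Besides standard sub-Gaussian estimates, we use three published results.

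- **Araki–Lieb–Thirring inequality** [4, Section IX.2]. For positive semidefinite $H,M$ and $q\ge1$, $\operatorname{tr}(HMH)^q\le\operatorname{tr}(M^qH^{2q})$.
- **Stahl's theorem** [16, 8]. For real symmetric $X,M$, there is a finite positive measure $\mathfrak m$ on $[-\|M\|_{sp},\|M\|_{sp}]$ such that $\operatorname{tr}e^{X+uM}=\int e^{us}\,\mathfrak m(ds)$ for all real $u$.
- **Birgé's inequality** [14, Corollary 2.18]. For probability measures $P_0,\dots,P_N$ with $N\ge1$ and disjoint events $E_i$,
$$\min_iP_i(E_i)\le\max\Big\{\frac{2e}{2e+1},\ \frac{\max_i\mathrm{KL}(P_i,P_0)}{\log(N+1)}\Big\}.$$

By rescaling we take $\sigma=1$. Put $\delta'=\delta/(3K+7)$, so that $\log(1/\delta')\le Cd$. Let $\mathcal F_t$ be generated by $y_0,\varepsilon_1,\dots,\varepsilon_t$. Then $\Pi_t$ and $W_t$ are $\mathcal F_{t-1}$-measurable.

Let $V_1,\dots,V_p$ be an orthonormal basis of $\mathbb V$. We will use
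$$\sum_jV_jV_j^\top=\frac pD\,I,\qquad\|U\|_{sp}^2\le\frac{\sum_kd_k}{D}\,\|U\|_F^2\quad(U\in\mathbb V).\tag{7}$$
The first sum does not depend on the basis. In a basis adapted to (2), the identity contributes $I/D$, and mode $k$ contributes $(d_k-1/d_k)I/m_k=(d_k^2-1)I/D$. For the second claim, absorb $\tau(U)I$ into the first mode to write
$$U=\sum_k\iota_k(U_k),\qquad\|U\|_F^2=\sum_km_k\|U_k\|_F^2 .\tag{8}$$
Then apply Cauchy–Schwarz to $\|U\|_{sp}\le\sum_k\|U_k\|_F$.

### A.1 Proof of Lemma 3.1

Drop the index $k$, and write $n=d_k$ and $c_B=\operatorname{tr}B/n$.

*Sparse component.* If $2s<n$, more than half of the diagonal entries of $\tilde B$ lie within $\alpha/n+u$ of $-c_B$. Hence $|\hat c+c_B|\le\alpha/n+u$, and we set $\beta=0$. Otherwise we set $\beta=-\hat c-c_B$. In both cases $S'=S+\beta I$ has at most $3s$ nonzero entries, and
$$\tilde B-\hat cI=S'+N+\{\operatorname{soft}(Z,u)+F\},$$
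where $N=L+Z-\operatorname{soft}(Z,u)-(\hat c+c_B+\beta)I$ satisfies $\|N\|_\infty\le\lambda_S$.

The matrix $\operatorname{soft}(S'+N,\lambda_S)$ vanishes off the support of $S'$. On that support it differs from $S'$ by at most $2\lambda_S$ in each entry. Soft thresholding is nonexpansive, so $\|\hat S-S'\|_F\le2\lambda_S\sqrt{3s}+f$.

*Low-rank component.* Write $\Delta=\check L-L=\Delta^\circ+tI$. We first show that $\|\Delta\|_F\le9\|\Delta^\circ\|_F$.

The largest $R$ singular values of $L+tI$ sum to at least $\|L\|_*-R|t|$. By Weyl's inequality, those with indices $R+1,\dots,n-R$ are each at least $|t|$. Therefore
$$\|L+tI\|_*\ge\|L\|_*+(n-3R)|t|\ge\|L\|_*+n|t|/4 .$$
The quadratic term in Step 4 is invariant under adding multiples of $I$, so $\|\check L\|_*\le\|L+\Delta^\circ\|_*$. Together these give $n|t|/4\le2\|\Delta^\circ\|_*\le2\sqrt n\|\Delta^\circ\|_F$, which proves the claim.

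Next, $(\tilde B-\hat S-L)^\circ=Z+F'$, where $F'=F+(S'-\hat S)^\circ$. By optimality, $(Z+F'-\Delta^\circ)/\lambda_L$ is a subgradient of the nuclear norm at $\check L$. Pairing it with $\Delta$ gives
$$\|\Delta^\circ\|_F^2\le\lambda_L\big(\|\Delta\|_*+\|L\|_*-\|\check L\|_*\big)+\|F'\|_F\|\Delta^\circ\|_F .$$
Split $\Delta=\Delta'+\Delta''$, where $\Delta''$ is the compression of $\Delta$ to the orthogonal complements of the column and row spaces of $L$. Then $\operatorname{rank}\Delta'\le2R$ and $\|\check L\|_*\ge\|L\|_*+\|\Delta''\|_*-\|\Delta'\|_*$. The bracket is thus at most $2\|\Delta'\|_*\le2\sqrt{2R}\|\Delta\|_F$. It follows that
$$\|\Delta\|_F\le9\big(18\sqrt{2R}\,\lambda_L+\|F'\|_F\big).$$
Since $\|L\|_F\le\alpha$, the final projection does not increase the error, and it bounds the error by $2\alpha$. ∎

### A.2 The weights and the bias operator

**Lemma A.1.** *For any data, $\|\Pi_t\|_{sp}$ is positive and nonincreasing. For all $U\in\mathbb V$ and $w\in\mathbb R^D$,*
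$$\sum_tW_t\mathcal X_t=I-\Pi_T,\qquad\sum_t\|W_t^*U\|^2\le\frac{\|U\|_F^2}{\lambda},\qquad\|W_tw\|_F\le\frac{\|\mathcal X_t^*w\|_F}{\lambda}.$$

*Proof.* Each update multiplies $\Pi_{t-1}$ by an invertible contraction. This gives the first assertion and the last bound. The identity follows from $W_t\mathcal X_t=\Pi_{t-1}-\Pi_t$.

Let $\|U\|_F=1$ and $r_t=\|\Pi_t^*U\|_F$. Since $\Pi_{t-1}^*U=(I+\mathcal X_t^*\mathcal X_t/\lambda_t)\Pi_t^*U$,
$$r_{t-1}^2-r_t^2\ge2\|\mathcal X_t\Pi_t^*U\|^2/\lambda_t=2\lambda_t\|W_t^*U\|^2 .$$
As $\lambda_t\ge\lambda r_{t-1}$, we get $\|W_t^*U\|^2\le(r_{t-1}-r_t)/\lambda$. Now sum over $t$. ∎

For $\mu\in\mathbb R^D$, define
$$h(\mu)=\sup_{U\in\mathbb V,\ \|U\|_F=1}\ \sum_j\|U^\top V_j\mu\|^2 .$$

**Lemma A.2.** *Let $\mathcal XU=U(\mu+\Theta z)$, where $\mu$ is fixed, $\Theta$ is square and $\frac12I\preceq\Theta\Theta^\top\preceq\Gamma I$. Let $z$ have independent centered coordinates with unit variances and fourth moments at most $b_4$, where $b_4\ge3$. Let $\omega\ge1+4b_4\Gamma p/D+4h(\mu)$. Then for every $\theta>0$,*
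$$E(I+\mathcal X^*\mathcal X/\theta)^{-1}\preceq\exp\Big(-\frac1{2\omega+4\theta}\Big)I .$$
*If $2p\sum_kd_k\le D$, the term $4h(\mu)$ may be omitted from the condition on $\omega$.*

*Proof.* Let $\|U\|_F=1$. The singular value decomposition of $\mathcal X$ shows that
$$\langle U,(I+\mathcal X^*\mathcal X/\theta)^{-1}U\rangle=\min_w\big\{\|U-\mathcal X^*w\|_F^2+\theta\|w\|^2\big\}.\tag{9}$$
For the first assertion let $P=I$. For the second, let $P$ project onto the orthogonal complement of $\{V\mu:V\in\mathbb V\}$. Then $PV_j\mu=0$ for all $j$, and (7) gives $\|(I-P)U\|_F^2\le p\|U\|_{sp}^2\le1/2$. In both cases $\chi=\|PU\|_F^2\ge1/2$.

In (9), choose $w=\gamma w_0$, where $\gamma$ is a scalar and $w_0=PU\Theta^{-\top}z$. Then $E\|w_0\|^2\le2\chi$ and
$$\langle V_j,\mathcal X^*w_0\rangle=\mu^\top V_j^\top PU\Theta^{-\top}z+z^\top\Theta^\top V_j^\top PU\Theta^{-\top}z .$$
This variable has mean $\langle V_j,PU\rangle$. Since $\operatorname{Var}(z^\top Mz)\le b_4\|M\|_F^2$, its variance is at most
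$$4\|U^\top PV_j\mu\|^2+4b_4\Gamma\|V_j^\top PU\|_F^2 .$$
Summing over $j$ and using (7), we obtain $E\langle U,\mathcal X^*w_0\rangle=\chi$ and $E\|\mathcal X^*w_0\|_F^2\le\omega\chi$. So the expectation of (9) is at most $1-2\gamma\chi+\gamma^2(\omega+2\theta)\chi$. Taking $\gamma=1/(\omega+2\theta)$ bounds this by $1-1/(2\omega+4\theta)$. ∎

Call a random vector $y$ *$G$-sub-Gaussian* if $E\exp(\langle u,y\rangle^2/G)\le2$ for every unit vector $u$.

**Lemma A.3.** *Let $\varepsilon_t=\Theta z_t$ with $\Theta,z_t$ as in Lemma A.2, and let $\lambda=T/64$. Suppose that $y_0,\dots,y_T$ are $G$-sub-Gaussian, or else that $2p\sum_kd_k\le D$, in which case put $G=0$. If*
$$T\ge C\{1+(b_4\Gamma+G)d^2/D\}\log(d/\delta)\log\log d,$$
*then $\|\Pi_T\|_{sp}\le1/p$ with probability at least $1-2\delta'$.*

*Proof.* Let $J$ be the least integer with $2^J\ge1+\log p$. Then $J\le C\log\log d$.

*Step 1: a bound on $h$.* The sum $\sum_j\|U^\top V_j\mu\|^2$ is the squared Hilbert–Schmidt norm of the map $V\mapsto U^\top V\mu$ on $\mathbb V$. The space $\mathbb V$ is an orthogonal sum of subspaces of the ranges of the $\iota_l$. With $U$ written as in (8), the sum is therefore at most
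$$K\sum_{k,l}\frac1{m_l}\sum_{i,i'=1}^{d_l}\big\|\iota_k(U_k^\top)\,\iota_l(e_ie_{i'}^\top)\,\mu\big\|^2 .$$
For $k=l$, the inner sum equals $\|U_k\|_F^2\|\mu\|^2$. For $k\ne l$, the two factors commute, and the inner sum equals $d_l\|\iota_k(U_k^\top)\mu\|^2\le d_l\|U_k\|_F^2\|\mu_{(k)}\|_{sp}^2$. Here $\mu_{(k)}$ is the $d_k\times m_k$ matricization of $\mu$. Thus
$$h(\mu)\le K\max_k\Big\{\frac{\|\mu\|^2}{m_k^2}+\frac{\|\mu_{(k)}\|_{sp}^2}{m_k}\sum_{l\ne k}\frac{d_l^2}{D}\Big\}.$$

In the sub-Gaussian case, let $t\ge2$. By Jensen's inequality, $\mu=Ay_{t-2}=E(y_{t-1}\mid\mathcal F_{t-2})$ is $G$-sub-Gaussian. Net arguments show that, with probability at least $1-\delta'/(2J)$,
$$\|\mu\|^2\le CGD,\qquad\|\mu_{(k)}\|_{sp}^2\le CG(m_k+d)\quad\text{for all }k.$$
Since $m_k\ge d_l$ for $l\ne k$, these bounds imply $h(\mu)\le CGd^2/D$. Call $t$ *good* if this last inequality holds. In the case $2p\sum_kd_k\le D$, call every $t\ge2$ good.

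The indicator $g_t$ that $t$ is good is $\mathcal F_{t-2}$-measurable. At good times, Lemma A.2 applies to $\mathcal X_t$ conditionally on $\mathcal F_{t-2}$, with $\omega=1+C(b_4\Gamma+G)d^2/D$.

*Step 2: division into phases.* Put $\ell=2+2\log(pJ/\delta')$ and $\rho_j=\exp(1-2^j)$. Then $\rho_0=1$ and $\rho_J\le1/p$. For $0\le j<J$, define
$$q_j=\frac{\ell}{2^{j+1}}\ge1,\qquad\theta_j=\frac{\lambda\rho_j}{2q_j},\qquad n_j=\lceil2\ell(4\omega+8\theta_j)\rceil .$$
Let $t_0=1$ and $t_{j+1}=t_j+n_j$. Since $\sum_{j\ge0}2^j\rho_j<2$, the condition on $T$ gives
$$t_J\le1+J(8\ell\omega+1)+32\lambda\le T .$$
By Markov's inequality, with probability at least $1-\delta'$, at least half of the times in every phase $(t_j,t_{j+1}]$ are good.

*Step 3: contraction within a phase.* Fix $j$, put $q=q_j$, and work on the $\mathcal F_{t_j-1}$-measurable event $\|\Pi_{t_j}\|_{sp}\le\rho_j$. Write $M_t=\Pi_t^*\Pi_t$ and $H_t=(I+\mathcal X_t^*\mathcal X_t/\lambda_t)^{-1}$, so that $M_t=H_tM_{t-1}H_t$. During the phase, $\lambda_t\le\lambda\rho_j$. The Araki–Lieb–Thirring inequality and the bound $(1+x)^{2q}\ge1+2qx$ give
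$$\operatorname{tr}M_t^q\le\operatorname{tr}(M_{t-1}^qH_t^{2q})\le\operatorname{tr}\big\{M_{t-1}^q(I+\mathcal X_t^*\mathcal X_t/\theta_j)^{-1}\big\}.$$
The operator $M_{t-1}$ is $\mathcal F_{t-2}$-measurable. By Lemma A.2,
$$\operatorname{tr}M_t^q\cdot\exp\Big(\sum_{t_j<i\le t}\frac{g_i}{2\omega+4\theta_j}\Big)$$
is therefore a supermartingale for the filtration $(\mathcal F_{t-1})$. Its initial value is at most $p\rho_j^{2q}$.

If half of the phase is good and $\|\Pi_{t_{j+1}}\|_{sp}>\rho_{j+1}$, its final value is at least $\rho_{j+1}^{2q}e^{2\ell}$. This has probability at most
$$p(\rho_j/\rho_{j+1})^{2q}e^{-2\ell}=pe^{-\ell}\le\delta'/J .$$
A union bound over the phases completes the proof. ∎

The next lemma is a Gaussian comparison of the kind developed in [17]. We prove the version that we need.

**Lemma A.4.** *Let $(\mathcal G_i)$ be a filtration. For $1\le i\le N$, let $M_i\in\mathbb R^{r\times r}$ be $\mathcal G_{i-1}$-measurable, and let the real variable $z_i$ be $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. Suppose that, almost surely, $\|M_i\|_{sp}\le b_0$ and $\sum_i\langle M,M_i\rangle^2\le v\|M\|_F^2$ for all $M$. Let $x>0$, and suppose that $Ee^{sz_i}\le e^{s^2}$ for $|s|\le b_0\sqrt{x/v}$. Then for $w\ge0$,*
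$$P\Big(\Big\|\sum_iz_iM_i\Big\|_{sp}>\sqrt{8vr}+2\sqrt{vx}+w\Big)\le2r\exp\big(-x-w\sqrt{x/v}\big).$$

*Proof.* Put $\theta=\sqrt{x/v}$ and
$$\phi(X)=\operatorname{tr}\exp\left\{\theta\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}\right\}.$$
This function is convex and lies between $e^{\theta\|X\|_{sp}}$ and $2re^{\theta\|X\|_{sp}}$. For fixed $X$ and $M_i$, Stahl's theorem gives $\phi(X+uM_i)=\int e^{us}\mathfrak m(ds)$, with $\mathfrak m$ supported on $[-\theta b_0,\theta b_0]$. For a standard normal $g$, it follows that
$$E\phi(X+z_iM_i)\le\int e^{s^2}\mathfrak m(ds)=E\phi(X+\sqrt2\,gM_i).\tag{10}$$

Let $X_i=\sum_{j\le i}z_jM_j$ and $\mathcal C_i=2\big(vI-\sum_{j\le i}M_j\langle M_j,\cdot\rangle\big)$. The operator $\mathcal C_i$ is positive semidefinite and $\mathcal G_{i-1}$-measurable. Let $\psi(X,\mathcal C)$ be the expectation of $\phi$ at a Gaussian matrix with mean $X$ and covariance operator $\mathcal C$.

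Since $\mathcal C_{i-1}=\mathcal C_i+2M_i\langle M_i,\cdot\rangle$, averaging (10) shows that $\psi(X_i,\mathcal C_i)$ is a supermartingale. By Jensen's inequality,
$$E\phi(X_N)\le E\psi(X_N,\mathcal C_N)\le\psi(0,2vI)\le2r\exp(\theta\sqrt{8vr}+\theta^2v).$$
The last step uses Gaussian concentration and the bound $2\sqrt r$ on the expected norm of a standard Gaussian $r\times r$ matrix. Markov's inequality gives the result. ∎

### A.3 Proof of the error bound for Gaussian errors

*Proof of Theorem 3.1.* Write $\varepsilon_t=\Theta z_t$ with $\Theta=\Sigma^{1/2}$. In either case of Assumption 3.3, $\Sigma\preceq\Gamma I$. Lemma A.3 applies with $b_4=3$ and, in case (i), $G=3\Gamma$. Outside an event of probability $2\delta'$, we thus have $\|\Pi_T\|_{sp}\le1/p$. Lemma A.1 then gives
$$\tilde A-A=\xi+\xi',\qquad\xi=\sum_tW_t\varepsilon_t,\qquad\xi'=\Pi_T(I-\Pi_T)^{-1}\xi .$$

Write $\xi=\sum_{t,i}z_{ti}\Xi_{ti}$ with $\Xi_{ti}=W_t\Theta e_i$. These coefficients are predictable when the pairs $(t,i)$ are ordered lexicographically. By Lemma A.1,
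$$\sum_{t,i}\langle U,\Xi_{ti}\rangle^2\le v\|U\|_F^2,\qquad v=\kappa/\lambda=64\kappa/T.\tag{11}$$
In particular the coefficients are bounded. Put $Z_k=\xi_{[k]}$, $F_k=\xi'_{[k]}$ and $v_k=v/m_k=64\nu_k^2$. By (2), the map $U\mapsto\sqrt{m_k}\,U_{[k]}$ is a contraction. So Lemma A.4 applies, with this $v$ and any $x>0$, to $\sqrt{m_k}Z_k$, to each of its entries, and to $\langle U,\xi\rangle$ for every unit $U\in\mathbb V$.

Each of the following bounds fails with probability at most $\delta'$. The first three are needed for every $k$.

1. Taking $r=d_k$ and $x=\log(2d_k/\delta')$ gives $\|Z_k\|_{sp}\le C\nu_k\sqrt{d_k+\log(1/\delta)}$.

2. Take $r=1$ and $x=x_k=\log\{4d_k^2/(\bar s_k\delta')\}$, and put $u_k=5\sqrt{v_kx_k}\le C\nu_k\sqrt{\Lambda_k}$. Integrating the tail gives $E(|(Z_k)_{ij}|-u_k)_+^2\le4v_ke^{-x_k}$. Markov's inequality then yields $\|\operatorname{soft}(Z_k,u_k)\|_F^2\le v_k\bar s_k$.

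3. If $2s_k<d_k$, then $2d_ke^{-x_k}\le\delta'$, and so $\max_i|(Z_k)_{ii}|\le u_k$.

4. Taking $r=1$ and $x=\log(2p/\delta')$ for each $\langle V_j,\xi\rangle$ gives $\|\xi\|_F^2\le Cvp\log(p/\delta)$.

5. Taking $U=I/\sqrt D$ and $x=\log(2/\delta')$ gives $D\,\tau(\xi)^2\le Cv\log(1/\delta)$.

By the fourth bound, $\|\xi'\|_F^2\le4\|\xi\|_F^2/p^2\le Cv$, and hence $\|F_k\|_F\le C\nu_k$. For large $C_0$, Lemma 3.1 now applies with $u=u_k+C\nu_k$ and $f=C\nu_k\sqrt{s_k}$. This proves (5), with failure probability at most $(3K+4)\delta'$. ∎

*Proof of Corollary 3.1.* Work on the same event. Let $N_k=\hat L_k+\hat S_k-B_k-\beta_kI$, so that $\|N_k\|_F^2\le C\Phi_k$. Then
$$\hat\gamma+\sum_k\beta_k=\tau(\xi+\xi')-\sum_k\operatorname{tr}N_k/d_k .$$
The fifth bound above and $(\operatorname{tr}N_k)^2\le d_k\|N_k\|_F^2$ give
$$d_j\Big(\hat\gamma+\sum_k\beta_k\Big)^2\le C\nu_j^2\log(1/\delta)+C\sum_k\frac{d_j}{d_k}\Phi_k\le C\sum_k\frac{d_j}{d_k}\Phi_k .$$
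The left side is the squared norm of the change in $\hat S_j-S_j-\beta_jI$. ∎

### A.4 Proof of the error bound for sub-exponential tails

In this subsection, constants may also depend on $a$ and $b$. Put $\ell_*=\log(TD/\delta)$. Condition (6) implies $\Gamma\le TD$.

*The remote past.* If $y_0=0$, put $N=0$. In the stationary case, $\Gamma_0=\operatorname{Cov}(y_0)$ satisfies
$$A\Gamma_0A^\top=\Gamma_0-\Sigma\preceq(1-1/\Gamma)\Gamma_0 .$$
Hence $E\|A^{t+N}y_{-N}\|^2\le D\Gamma e^{-N/\Gamma}$. Take $N=\lceil\Gamma\log(2TD\Gamma/\delta')\rceil$. Then $\max_{0\le t\le T}\|A^{t+N}y_{-N}\|\le1$ with probability at least $1-\delta'$, and we condition on such a value of $y_{-N}$. In both cases $\log(T+N)\le C\ell_*$.

*Truncation.* Let $\pi_0=\delta'/\{(T+N)D\}$. For $-N<t\le T$, let $\Omega_{ti}$ be the event of probability $\pi_0$ on which $|z_{ti}|$ takes its largest values, with ties broken by independent randomization. On this event, replace $z_{ti}$ by $E(z_{ti}\mid\Omega_{ti})$. With probability at least $1-\delta'$ no variable changes, so it suffices to study the modified process.

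The new variables are independent and centered. By the tail bound and Hölder's inequality with exponent $\log(1/\pi_0)$, they are bounded by $C\ell_*^{1/a}$. Their variances lie between $1-(\pi_0Ez_{ti}^4)^{1/2}\ge1/2$ and $1$. After absorbing their standard deviations into $\Theta$, we may assume that they have unit variance and that
$$|z_{ti}|\le z_*=C\ell_*^{1/a},\qquad\tfrac12I\preceq\Theta\Theta^\top\preceq\Sigma .$$
By Hoeffding's inequality, $y_0,\dots,y_T$ are $G$-sub-Gaussian with $G=Cz_*^2\Gamma$. Under (6), Lemma A.3 applies with $b_4=z_*^2$. The bound (11) also remains valid.

*Size of the coefficients.* Lemma A.1 gives
$$\|\Xi_{ti}\|_F^2\le\lambda^{-2}\sum_j\langle V_j^\top\Theta e_i,y_{t-1}\rangle^2,$$
and (7) gives $\sum_j\|V_j^\top\Theta e_i\|^2\le\kappa p/D$. A union bound over $t,i,j$ shows that, with probability at least $1-\delta'$,
$$\max_{t,i}\|\Xi_{ti}\|_F^2\le b_0^2:=\frac{CG\ell_*\kappa p}{D\lambda^2}.$$
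Replace $\Xi_{ti}$ by zero whenever its norm exceeds $b_0$. This preserves predictability and (11), and it leaves $\xi$ unchanged on the event above.

We have $Ee^{sz_{ti}}\le e^{s^2}$ for $|s|\le1/z_*$. Every value of $x$ used in Section A.3 is at most $C\ell_*$. For these values, (6) gives
$$\frac{z_*^2b_0^2x}{v}\le\frac{Cz_*^4\ell_*^2\Gamma d^2}{DT}\le1 .$$
All the applications of Lemma A.4 in Section A.3 are therefore valid, with the same constants. The total failure probability is at most $(3K+7)\delta'=\delta$. This proves Theorem 3.2. ∎

### A.5 Proof of the lower bound

*Part (a).* We reduce the problem to a regression and then use the three kinds of alternatives that appear in [1].

Let $n=\lfloor d_k/2\rfloor$ and $\Sigma=\iota_k(\operatorname{diag}(\kappa I_n,I_{d_k-n}))$. Set the components of all other modes to zero. Let $L_k$ and $S_k$ be supported on the block with rows $1,\dots,n$ and columns $n+1,\dots,2n$. These matrices are traceless, so distances modulo $I$ equal ordinary distances.

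Since $A^2=0$, the stationary process is $y_t=\varepsilon_t+A\varepsilon_{t-1}$, with covariance $\Sigma+\iota_k(B_kB_k^\top)$. The covariance condition of $\mathcal P$ therefore holds if $\|B_k\|_{sp}^2\le\kappa$.

Reveal in addition the last $d_k-n$ coordinates of every mode-$k$ fibre at time $-1$. Apart from variables that do not involve the parameter, the data then consist of $(T+1)m_k$ independent regression pairs. They have standard Gaussian covariates and noise variance $\kappa$. Thus
$$\mathrm{KL}(P_B,P_{B'})\le\frac{(T+1)m_k}{2\kappa}\|B-B'\|_F^2\le\frac{\|B-B'\|_F^2}{\nu_k^2}.\tag{12}$$

We use two elementary facts.

- For $g\ge2$, Chernoff's bound shows that a Hamming ball of radius $N/8$ covers a fraction at most $g^{-N/4}$ of $\{1,\dots,g\}^N$. By greedy selection, every subset of density at least $0.95$ contains a code of size at least $g^{N/8}$ with pairwise distances above $N/8$.
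- A matrix with at most $n$ rows and $n$ columns, whose entries are independent, centered and bounded by one, has spectral norm at most $C\sqrt n$ with probability at least $0.95$.

Below, $c_1>0$ is a sufficiently small absolute constant.

*Low-rank alternatives.* Choose a code with $g=2$ and $N=nR_k$ among the $n\times R_k$ sign matrices of norm at most $C\sqrt n$. For each codeword, let the block of $L_k$ consist of $\lfloor n/R_k\rfloor$ copies of it, padded with zeros and multiplied by $\eta$, where
$$\eta^2=c_1\min\{\alpha_k^2,\nu_k^2R_kd_k\}/d_k^2 .$$
Set $S_k=0$. Assumption 3.2 holds, and $\|L_k\|_{sp}^2\le Cc_1\nu_k^2d_k\le\kappa$. The pairwise squared distances are of order $\eta^2d_k^2$. By (12), the divergences are at most half the logarithm of the code size. Since $1/(2e+1)>0.15$, Birgé's inequality gives the first term of $\Psi_k$.

*Sparse alternatives.* Let $N=\min\{s_k,\lfloor n^2/2\rfloor\}$ and $g=\lfloor n^2/N\rfloor\ge2$. Then $N\asymp s_k$ and $\log g\asymp\log(ed_k^2/s_k)$. Take $N$ disjoint groups of $g$ cells in the block, so that a word in $\{1,\dots,g\}^N$ selects one cell from each group.

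For each word of a code, put signs on the selected cells so that the spectral norm is at most $C\sqrt n$. Multiply by $\eta$, where $\eta^2=c_1\nu_k^2\log g$, to obtain $S_k$, and set $L_k=0$. Then $\|S_k\|_{sp}^2\le Cc_1\nu_k^2d_k\log d_k\le\kappa$. The pairwise squared distances lie between $\eta^2N/4$ and $4\eta^2N$. Now (12) and Birgé's inequality give the second term of $\Psi_k$.

*Indistinguishable alternatives.* Let $M$ equal $\alpha_k/d_k$ on a square of side $\min\{\lfloor\sqrt{s_k}\rfloor,n\}$ inside the block, and zero elsewhere. The admissible pairs $(L_k,S_k)=(0,0)$ and $(M,-M)$ give the same law. Their squared distance is at least $cs_k\alpha_k^2/d_k^2$. This gives the third term, with probability at least $1/2$.

The largest of the three terms is at least $\Psi_k/3$, which proves (a).

*Part (b).* For $j\in\{k,l\}$, let $P_j$ be a diagonal projection of rank $\lfloor d_j/2\rfloor$. Both $P_j$ and $I-P_j$ have at most $s_j$ nonzero entries. Take $\Sigma=I$, set all other components to zero, and compare
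$$(S_k,S_l)=\tfrac12(P_k,-P_l)\qquad\text{and}\qquad(S_k,S_l)=\tfrac12(P_k-I,\ I-P_l).$$
Both give the same diagonal matrix $A$, with $\|A\|_{sp}\le1/2$. Hence both belong to $\mathcal P$ and have the same law. Their squared distance is $(d_k+d_l)/4$. By the triangle inequality, any estimator has $e^2\ge(d_k+d_l)/16$ with probability at least $1/2$ under one of them. ∎
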